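\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\pf}{\noindent\textit{Proof:} }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{A homotopy criterion for static stabilization of completely nonholonomic kinematics in dimension at least four, and the wheeled inverted pendulum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines which compact sets can be stabilized by smooth, time-invariant state feedback when the velocity is a control confined to a bracket-generating distribution on a manifold of dimension at least four. Any constant rank is allowed, including rank two, the case of the Wheeled Inverted Pendulum (WIP). The first part shows that a nowhere zero vector field which is homotopic, through such fields, to a section of the distribution becomes a section after a $C^0$-small change of the field and a $C^0$-small diffeomorphism. In the second part we deduce that Kvalheim's necessary homotopy condition is also sufficient, with any basin that an unconstrained vector field can achieve. Both statements fail in dimension three. We then examine symmetry. No locally Lipschitz static feedback that ignores the wheel angle can stabilize the parked WIP. A smooth static feedback that uses this angle can, and its basin contains every upright rest state not facing exactly backwards.
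\end{abstract}

\section{Introduction}

A completely nonholonomic system can be steered between any two configurations, and yet it cannot be stabilized at one of them by smooth, time-invariant state feedback \cite{Brockett}. The usual remedies change the class of feedback laws. One allows dependence on time \cite{Coron92}, singularities \cite{RT}, or additional controller states \cite{MS}. In this article we keep the class of smooth static laws and ask what it can achieve.

The question is suggested by the Wheeled Inverted Pendulum (WIP). Nonlinear controllers for this mechanism have been obtained by partial feedback linearization \cite{PFA} and by energy shaping \cite{DK}. In \cite{GBD}, Gajbhiye, Banavar and Delgado apply the reduction theory of \cite{BKMM} with two symmetry groups, $G_1=SE(2)$ and $G_2=SE(2)\times\mathbb{S}^1$, and propose the reduced equations as a basis for feedback design. The factor $\mathbb{S}^1$ is the mean wheel angle. A parked posture is a point of $G_1$, where Brockett's obstruction applies. In $G_2$ it is a circle, where the obstruction is silent. One is thus led to the stabilization of sets by a system with only two inputs.

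For sets, the general results in the literature are necessary conditions. In \cite{Mansouri}, Coron's homological condition \cite{Coron90} is extended to submanifolds. In \cite{KK}, Brockett's condition is extended to compact sets of nonzero Euler characteristic. In \cite{Kvalheim}, the work closest to ours, Kvalheim proves that any two vector fields stabilizing the same set are homotopic near it through nowhere zero fields, and asks for a condition that is also sufficient. See \cite{JSJ} for recent work on these conditions. On the positive side, \cite{BRM} gives smooth stabilization to equilibrium manifolds whose dimension is the number of constraints. For the WIP these are surfaces, and not the parked circle.

Our objective is to prove the converse of Kvalheim's theorem for every bracket-generating distribution of constant rank on a manifold of dimension at least four (Theorem \ref{thm:stab}). It follows from an approximation theorem for nowhere zero vector fields (Theorem \ref{thm:main}). Approximation of curves by admissible curves \cite{Liu}, and realization of diffeomorphisms by time-dependent admissible fields \cite{AC}, are known. Here all trajectories must come from one autonomous field. This is hardest with two inputs: once a coordinate is used as a clock, only a line field is left in its level sets, and there are no brackets to take. The difficulty is real, since both theorems fail for contact structures in dimension three (Claim \ref{cl:three}).

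We overcome it by projecting onto a three-dimensional contact space. Contact isotopies there deform a whole family of trajectories at once, and they can produce an arbitrarily large drift in the remaining coordinates. The averaging and time-sharing that surround this step are standard devices of oscillatory control and convex integration \cite{Liu,Gromov}, and the word \emph{plug} is borrowed from \cite{Wilson66}.

The first part of the article proves Theorem \ref{thm:main}. The second derives the stabilization criterion, finds how much symmetry a stabilizing feedback can keep, and treats the WIP with its torque inputs. The results are existence theorems and give no rate of convergence. The published results used in the proofs are stated in the Appendix as (A1)--(A6).

\section{System description}

We follow the notation of \cite{GBD}. The group variable $g=(x,y,\theta,\phi)\in G_2$ consists of the position, the heading and the mean wheel angle. The last may be taken modulo any fixed period. Rolling without slipping means that $\dot g=\dot\phi X_1+\dot\theta X_2$, where
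\begin{equation}\label{eq:kin}
X_1=r\cos\theta\,\partial_x+r\sin\theta\,\partial_y+\partial_\phi,\qquad X_2=\partial_\theta .
\end{equation}
These two fields, together with $[X_2,X_1]$ and $[X_2,[X_2,X_1]]$, span $TG_2$.

Let $\alpha$ be the tilt and put $\mu=m_bbr>0$. The nonholonomic momenta are $p_1=h\dot\phi+\mu\cos\alpha\,\dot\alpha$ and $p_2=f(\alpha)\dot\theta$, and the reduced equations are
\begin{equation}\label{eq:wip}
\begin{gathered}
\dot p_1=\mu\sin\alpha\,\dot\theta^2+u_1,\qquad
\dot p_2=-\mu\sin\alpha\,\dot\phi\dot\theta+u_2,\\
c\,\ddot\alpha+\mu\cos\alpha\,\ddot\phi-\tfrac12f'(\alpha)\dot\theta^2-\gamma_0\sin\alpha=-\epsilon u_1 .
\end{gathered}
\end{equation}
Here $h,c>0$ and $hc>\mu^2$, the function $f$ is positive and even, and $\gamma_0\cos\alpha$ is the potential energy, with $\gamma_0>0$. The shape equation is taken directly from the Lagrangian of \cite{GBD}. We set $\epsilon=1$ if the reaction of the motors on the body is modelled, and $\epsilon=0$ otherwise.

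In general, $\D$ denotes a smooth distribution of constant rank on a manifold without boundary. It is \emph{bracket generating}, or completely nonholonomic, if its sections and their iterated brackets span every tangent space. Maps and vector fields are $C^\infty$ unless stated otherwise.

\begin{defn}
A vector field is \emph{admissible} if it is a section of $\D$. Two nowhere zero vector fields are \emph{homotopic} if they are joined by a family of nowhere zero vector fields. A vector field \emph{stabilizes} a compact set if that set is invariant, Lyapunov stable and locally attractive.
\end{defn}

An admissible field is the same as a static feedback for the kinematic system $\dot q\in\D_q$.

\section{Admissible flows}

Fix a Riemannian metric on a manifold $M$ of dimension $n$.

\begin{theorem}\label{thm:main}
Let $n\ge4$ and let $\D$ be bracket generating on $M$. Let $Y$ be a nowhere zero vector field homotopic to an admissible one. For every continuous $\varepsilon:M\to(0,\infty)$ there are a diffeomorphism $\Psi$ of $M$ and a vector field $Y'$ such that $\Psi_*Y'$ is admissible and
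\[
\operatorname{dist}(\Psi(q),q)<\varepsilon(q),\qquad |Y'(q)-Y(q)|<\varepsilon(q)\qquad\text{for all }q\in M.
\]
\end{theorem}

The proof occupies the rest of this section.

\subsection{Modifications and averaging}

Let $N\subset M$ be open with compact closure.

\begin{defn}
A \emph{modification} of $Y$ in $N$ is a pair $(\Psi,Y')$ of a diffeomorphism and a vector field which equal the identity and $Y$ outside a compact subset of $N$. Its \emph{displacement} is $\sup\operatorname{dist}(\Psi(q),q)$, its \emph{error} is $\sup|Y'-Y|$, and its \emph{result} is $\Psi_*Y'$. The field $Y$ is \emph{realizable} in $N$ if it has modifications of arbitrarily small displacement and error whose results are admissible on $N$.
\end{defn}

Multiplication by a positive function on $M$ does not affect realizability. If $(\Psi_1,Y'')$ modifies the result of $(\Psi,Y')$, then $(\Psi_1\circ\Psi,\Psi^*Y'')$ modifies $Y$. The displacements at most add, and the second error is multiplied by a constant that depends only on $\Psi$. Therefore:

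\begin{itemize}
\item[(R)] $Y$ is realizable if it has modifications of arbitrarily small displacement and error whose results are realizable.
\end{itemize}

\begin{claim}\label{cl:avg}
In coordinates $(\tau,\mathbf z)$, let $Y=\partial_\tau+v\cdot\partial_{\mathbf z}$. Let $v_k$ and $V_k$ be vector-valued functions supported in a fixed compact subset of $N$ and of the chart. Suppose that the $v_k$ are uniformly bounded and that $V_k$, $\partial_{\mathbf z}V_k$ and $v_k-\partial_\tau V_k$ tend uniformly to zero. Then, for large $k$, the field $Y+v_k\cdot\partial_{\mathbf z}$ is the result of a modification of $Y$ whose displacement and error tend to zero.
\end{claim}

\pf For large $k$, the formula $\Psi_k^{-1}(\tau,\mathbf z)=(\tau,\mathbf z-V_k)$ defines a diffeomorphism. The derivative of $\mathbf z-V_k$ along $Y+v_k\cdot\partial_{\mathbf z}$ is
$v+(v_k-\partial_\tau V_k)-\partial_{\mathbf z}V_k\,(v+v_k)=v+o(1)$. \eop

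In particular, the claim applies to $v_k=\tilde v(\tau,\mathbf z,k\tau)$ when $\tilde v$ is compactly supported in $(\tau,\mathbf z)$ and periodic with mean zero in its last argument. One takes for $V_k$ a periodic primitive divided by $k$.

\subsection{Contact plugs}

Let $\Omega\subset\R^{n-1}$ be bounded and open, with coordinates $m=(\tau,\zeta,w)$, $w\in\R^{n-3}$. Let $I$ be a bounded open interval containing $0$, with coordinate $\sigma$. In this subsection we consider the plane field $\mathcal P$ spanned by
\begin{equation}\label{eq:model}
\partial_\sigma\qquad\text{and}\qquad X=\partial_\tau+\sigma\partial_\zeta+\Phi(m,\sigma)\cdot\partial_w ,
\end{equation}
where $\Phi$ is smooth near $\overline\Omega\times\overline I$. It projects to the contact structure $d\zeta=\sigma\,d\tau$ on the space $\R^3$ of $(\tau,\zeta,\sigma)$. Curves tangent to this structure are called Legendrian. Examples are the segments $L_{\zeta,\sigma}(s)=(s,\zeta+s\sigma,\sigma)$, $0\le s\le1$.

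\begin{defn}
A \emph{plug} is an isotopy $\psi_t$, $0\le t\le1$, of contactomorphisms of $\R^3$, with $\psi_0=\mathrm{id}$, which commute with the translation of $\zeta$ by some $\ell>0$ and are the identity unless $(\tau,\sigma)$ lies in a fixed compact subset of $(0,1)\times I$. Its \emph{drift} is
\[
\Gamma_t(m,\sigma)=\frac1\ell\int_0^\ell\Delta_t(m,\zeta',\sigma)\,d\zeta',\qquad
\Delta_t(m,\zeta',\sigma)=\int_{\psi_t\circ L_{\zeta',\sigma}}\Phi(m,\cdot)\,d\tau-\Phi(m,\sigma).
\]
In the line integral, $m$ is frozen and the second argument of $\Phi$ is the $\sigma$-coordinate of the curve. We extend $\Gamma_t$ by zero for $\sigma\notin I$.
\end{defn}

The first fact is that the drift can be arbitrarily large, however short $I$ is.

\begin{claim}\label{cl:large}
Fix a sign, put $R(m)=\pm\partial_\sigma^2\Phi(m,0)$, and let $\eta>0$. There are arbitrarily large numbers $P$, and corresponding plugs, such that $|P^{-1}\Gamma_1(m,0)-R(m)|<\eta$ on $\Omega$.
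\end{claim}

\pf Choose $b>0$ with $[-2b,2b]\subset I$. Choose $\beta:\R\to[0,1]$, supported in $(0,1)$ and equal to $1$ on $[\frac13,\frac23]$, and then $\ell$ with $\ell\max|\beta'|<b$. Put
$U=(\frac13,\frac23)\times(-\frac\ell2,\frac\ell2)\times(-b,b)$.

\emph{One segment, positive sign.} Take $[\tau_0,\tau_0+d]\subset(\frac13,\frac23)$. Let $\varphi\ge0$ be a $C^1$-small function, supported in $(0,d)$, whose maximum is attained at one point and is nondegenerate. Put
\[
\varphi_k(\tau)=\frac1k\sum_{j=0}^{k-1}\varphi\big(k(\tau-\tau_0)-jd\big).
\]
Scaling $\varphi_k$ deforms $L_{0,0}$ into the Legendrian curve $(\tau,\varphi_k,\varphi_k')$. The part of this curve on which $\zeta>(\max\varphi-\delta)/k$, for a small fixed $\delta$, consists of $k$ arcs. We call them crests. They are translates of each other in the $\tau$-direction. Along each, $\sigma$ is a decreasing regular parameter, and its range is an interval about $0$ independent of $k$.

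Let $K(\sigma)\ge0$ be a nonzero function with compact support in that interval, even and nonincreasing in $|\sigma|$. Move the points of the crests, and only these, by
\begin{equation}\label{eq:crest}
(\tau,\zeta,\sigma)\longmapsto\big(\tau-tK'(\sigma),\ \zeta+t(K(\sigma)-\sigma K'(\sigma)),\ \sigma\big),\qquad 0\le t\le1 .
\end{equation}
This map preserves $d\zeta-\sigma d\tau$, so the curve stays Legendrian and immersed. It also stays embedded. Indeed, \eqref{eq:crest} is injective, and $K-\sigma K'\ge0$, so the crests remain above the rest of the curve. If $K$ is $C^1$-small, the deformation takes place in $U$ for every $k$.

By (A2) it extends to a contact isotopy $\psi^1_t$ with compact support in $U$. We repeat this isotopy with period $\ell$ in $\zeta$. On each crest, \eqref{eq:crest} at $t=1$ changes $\int\Phi\,d\tau$ by $\int\Phi K''d\sigma=\int K\,\partial_\sigma^2\Phi\,d\sigma$. Hence the function $\Delta^1$ associated with $\psi^1_1$ satisfies
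\begin{equation}\label{eq:oneline}
\Delta^1(m,0,0)=k\int K\,\partial_\sigma^2\Phi\,d\sigma+O(1),
\end{equation}
uniformly in $m$ and $k$.

\emph{One segment, negative sign.} Place the origin at the centre of $U$. The rotations of the $(\tau,\sigma)$-plane, lifted so as to preserve $\zeta-\tau\sigma/2$, form a contact flow. Its time-$\pi$ map is $(\tau,\zeta,\sigma)\mapsto(-\tau,\zeta,-\sigma)$. Cut off its contact Hamiltonian inside $U$. The resulting isotopy carries $L_{0,0}$ to a curve whose intersection with a small box about the origin is the same segment, traversed backwards. Perform the previous construction in that box. This gives \eqref{eq:oneline} with $-k$ in place of $k$.

\emph{Almost all segments.} Let $\kappa$ be an increasing diffeomorphism of $\R$ that commutes with translation by $\ell$ and fixes $\ell/2$. The planar isotopy
\[
(\tau,\zeta)\longmapsto\big(\tau,\zeta+t\beta(\tau)(\kappa(\zeta)-\zeta)\big)
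\]
acts on slopes, and so lifts to a contact isotopy. The lift keeps the plane $\sigma=0$ within $|\sigma|<b$. Cut off its Hamiltonian between $|\sigma|=b$ and $|\sigma|=2b$ to obtain a plug $\psi^2_t$.

The curve $\psi_1^2\circ L_{\zeta,0}$ is a graph over $\tau$, and it agrees with $L_{\kappa(\zeta),0}$ over $[\frac13,\frac23]$. For the plug $\psi_t=\psi^1_t\circ\psi^2_t$ we therefore have
\[
|\Delta_1(m,\zeta,0)-\Delta^1(m,\kappa(\zeta),0)|\le2\sup|\Phi| .
\]
For each $k$, choose $\kappa$ to send all but a sufficiently small part of $(-\frac\ell2,\frac\ell2)$ sufficiently close to $0$. Then $\Gamma_1(m,0)=\pm k\int K\,\partial^2_\sigma\Phi\,d\sigma+O(1)$. It remains to take $K$ with short support, $P=k\int K$, and $k$ large. \eop

Next we insert many small copies of a plug. The drift then appears as an additional velocity.

\begin{claim}\label{cl:insert}
Fix a plug, a compactly supported function $t:\Omega\to[0,1]$, and a function $u$ on $\Omega\times I$. The field
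\[
Y=X+u\,\partial_\sigma+\Gamma_{t(m)}(m,\sigma)\cdot\partial_w
\]
has modifications, supported in a compact subset of $\supp t\times I$, whose results are tangent to $\mathcal P$. Their error, and the amount by which they move $m$, can be made arbitrarily small.
\end{claim}

\pf Define a contact isotopy $\hat\psi_t$ of the space $\R^3$ of $(\hat\tau,\hat\zeta,\sigma)$ as follows. On the slab $j\le\hat\tau\le j+1$, $j\in\mathbb Z$, it is $\psi_t$ conjugated by the translation $(j,\sqrt2\,\ell j^2,0)$. Write $\hat\psi_t=\mathrm{id}+(A,B,C)$. The functions $A,B,C$ and each of their derivatives are bounded. For $a>0$ put
\[
H_a(\tau,\zeta,w,\sigma)=(\tau+aA,\ \zeta+aB,\ w,\ \sigma+C),
\]
where $A,B,C$ are evaluated at $t=t(m)$, $\hat\tau=\tau/a$, $\hat\zeta=\zeta/a$.

For fixed $w$, the Jacobian of $H_a$ in the variables $(\hat\tau,\hat\zeta,\sigma)$ is within $O(a)$ of that of $\hat\psi_t$. So for small $a$ the map $H_a$ is a local diffeomorphism of $\R^n$. It is the identity outside a compact subset of $\supp t\times I$, and hence it is a diffeomorphism.

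We look for a field $Z$ tangent to $H_a^*\mathcal P$ of the form
\[
Z=\partial_\tau+(\sigma+a\rho)\partial_\zeta+v\cdot\partial_w+u\,\partial_\sigma .
\]
Since $\hat\psi_t$ is a contact isotopy,
\[
H_a^*(d\zeta-\sigma d\tau)=\lambda\,(d\zeta-\sigma d\tau)+a\lambda_1\,dt,\qquad \lambda_1=B_t-(\sigma+C)A_t,
\]
where $\lambda$ lies between two positive constants. Put $D=\partial_{\hat\tau}+\sigma\partial_{\hat\zeta}$. The conditions on $Z$ are
\[
\lambda\rho+\lambda_1Zt=0,\qquad
v=(\Phi\circ H_a)\big(1+DA+a(\rho A_{\hat\zeta}+uA_\sigma+A_t\,Zt)\big).
\]
This is a linear system for $(\rho,v)$. Up to terms of order $a$ it is block triangular, with diagonal blocks $\lambda$ and the identity. For small $a$ it has a unique solution, which is smooth and bounded uniformly in $a$. Outside the compact set above, $Z=X+u\partial_\sigma$. Moreover
\[
v=\Phi(m,\sigma)+\gamma+O(a),\qquad
\gamma(m,\sigma,\hat\tau,\hat\zeta)=\Phi(m,\sigma+C)(1+DA)-\Phi(m,\sigma).
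\]

It remains to average $\gamma$. With $m$ frozen, its integral along the orbit $\hat\zeta=\zeta_0+\sigma\hat\tau$ of $D$ across the $j$th slab is
\[
\Delta_{t(m)}\big(m,\ \zeta_0+j\sigma-\sqrt2\,\ell j^2,\ \sigma\big).
\]
Expand $\Delta$ in a Fourier series in its periodic argument and apply (A3). It follows that the mean of $\gamma$ over an orbit segment of duration $T$ tends to $\Gamma=\Gamma_{t(m)}(m,\sigma)$ as $T\to\infty$, uniformly in all the data. The function
\[
G=-\int_0^T(1-s/T)\,(\gamma-\Gamma)\circ e^{sD}\,ds
\]
satisfies
\[
DG=\gamma-\Gamma-\frac1T\int_0^T(\gamma-\Gamma)\circ e^{sD}\,ds .
\]
Fix $T$ so that the last term is small. For small $a$, the map $S_a$ that replaces $w$ by $w-aG(m,\sigma,\tau/a,\zeta/a)$ is a diffeomorphism supported in the same compact set. Since $Z(w-aG)=v-DG+O(a)$, the field $S_{a*}Z$ is as close to $Y$ as we please. The required modification is $(H_a\circ S_a^{-1},S_{a*}Z)$. \eop

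Claim \ref{cl:large} controls the drift only at $\sigma=0$ and $t=1$. We now make the uncontrolled values negligible, by sweeping the plug across the $\sigma$-axis.

\begin{claim}\label{cl:sweep}
Let $R$ be as in Claim \ref{cl:large}, let $c\ge0$ have compact support in $\Omega\times\R$, and let $\eta>0$. There are a plug, a function $t(m,s)\in[0,1]$ with compact support in $\Omega\times(0,1)$, and a smooth family of increasing diffeomorphisms $\kappa_{m,s}$ of $\R$, with $\kappa_{m,s}(\sigma)=\sigma$ outside a compact subset of $\Omega\times(0,1)\times\R$, such that
\[
\Big|\int_0^1\Gamma_{t(m,s)}\big(m,\kappa_{m,s}(\sigma)\big)\,ds-c(m,\sigma)R(m)\Big|<\eta\qquad\text{on }\Omega\times\R .
\]
\end{claim}

\pf Choose $S$ with $\supp c\subset\Omega\times(-S,S)$. Choose a cutoff $t_0(m)$ equal to $1$ on the projection of $\supp c$. Take a plug from Claim \ref{cl:large}, with $P$ large. Let $\Lambda$ be nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. For small $\delta>0$ put
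\[
k_{m,\rho}(\sigma')=\rho+\frac{2S}{P}\,c(m,\rho)\,\Lambda(\sigma'/\delta)+\delta\sigma',\qquad \sigma'\in\overline I .
\]
Then $\partial_{\sigma'}k>0$ and $\partial_\rho k=1+O(1/P)$, uniformly in $\delta$. For $|\rho|\le S$, extend these maps to a smooth family of increasing diffeomorphisms of $\R$, equal to the identity outside a fixed compact set.

For fixed $\sigma$, the substitution $\sigma=k_{m,\rho}(\sigma')$ gives
\[
\frac1{2S}\int_{-S}^S\Gamma_{t_0(m)}\big(m,k_{m,\rho}^{-1}(\sigma)\big)\,d\rho
=\int\Gamma_{t_0(m)}(m,\sigma')\Big[\frac{c(m,\rho)}{P}\,\frac{\Lambda'(\sigma'/\delta)}{\delta}+\frac{\delta}{2S}\Big]\frac{d\sigma'}{\partial_\rho k}.
\]
On the right, $\rho=\sigma+O(1/P+\delta)$, and the integral runs over those $\sigma'\in I$ for which $|\rho|\le S$. The second term in the bracket contributes $O(\delta)$ for a fixed plug. The first term vanishes unless $t_0(m)=1$, and the restriction $|\rho|\le S$ does not affect it. When $t_0(m)=1$, it contributes
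\[
\big(c(m,\sigma)+O(1/P)\big)P^{-1}\Gamma_1(m,0)+o(1)\qquad(\delta\to0).
\]
So, by choosing first the plug and then $\delta$, we bring the integral uniformly within $\eta/2$ of $cR$.

Finally put $\rho=S(2s-1)$ and
\[
t(m,s)=\beta(s)t_0(m),\qquad \kappa_{m,s}=\mathrm{id}+\beta(s)\chi(m)\big(k_{m,\rho}^{-1}-\mathrm{id}\big).
\]
Here $\chi$ is a cutoff in $\Omega$ equal to $1$ on $\supp t_0$, and $\beta$ is a cutoff in $(0,1)$ equal to $1$ outside a set of small measure. Since $\Gamma$ is bounded, this changes the integral by less than $\eta/2$. \eop

\subsection{The local problem}

\begin{defn}
A chart $(\tau,z,\sigma)$, $z\in\R^{n-2}$, is \emph{ample} if $\D$ contains $\partial_\sigma$ and a field $X=\partial_\tau+F(\tau,z,\sigma)\cdot\partial_z$ such that the vectors $\partial_\sigma^jF$, $j\ge1$, span $\R^{n-2}$ at every point.
\end{defn}

\begin{claim}\label{cl:chart}
Let $\D$ be bracket generating, let $q\in M$, and let $\mathcal O\subset T_q^*M$ be open and nonempty. There is an ample chart about $q$ with $d\tau(q)\in\mathcal O$.
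\end{claim}

\pf The rank of $\D$ is at least two. Take a covector in $\mathcal O$ that is nonzero on $\D_q$, and a nonzero vector of $\D_q$ in its kernel. Perturb both slightly, keeping these properties, so that the vector is $L(q)$ for a field $L$ as in (A1). Choose coordinates centred at $q$ with $L=\partial_\sigma$ and with $d\tau(q)$ equal to the covector.

Then $\D$ has a frame consisting of $\partial_\sigma$, $\partial_\tau+F_0\cdot\partial_z$, and fields $F_i\cdot\partial_z$, $i\ge1$. By (A1), for some $J$ the vectors $\partial^j_\sigma F_0(q)$, $1\le j<J$, and $\partial_\sigma^jF_i(q)$, $i\geq1$, $0\le j<J$, span $\R^{n-2}$.

In rank two take $F=F_0$. In general take $F=F_0+\sum_{i\geq1} a_i\sigma^{iJ}F_i$, choosing the constants $a_1,a_2,\dots$ successively large. The Taylor coefficient of $F$ in $\sigma$ of order $iJ+j$, divided by $a_i$, is then close to the coefficient of $F_i$ of order $j$. So finitely many $\sigma$-derivatives of $F$ span at $q$, and hence nearby. \eop

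\begin{claim}\label{cl:local}
Let $n\ge4$, and let $\overline N$ lie in an ample chart. If $Y\tau>0$ on $\overline N$, and $Y$ is admissible on $N$ outside a compact subset, then $Y$ is realizable in $N$.
\end{claim}

\pf Write $m=(\tau,z)$ and normalize $Y\tau=1$. By interpolating between $Y$ and $X+(Y\sigma)\partial_\sigma$ with a cutoff, write $Y=E+v\cdot\partial_z$. Here $E$ is admissible, $E\tau=1$, and $v$ has compact support in $N$. Fix $\varepsilon>0$.

\emph{Decomposition of $v$.} Suppose that $F_\sigma$ and $F_{\sigma\sigma}$ are independent at a point $(m_0,\sigma_0)$. Let $\pi$ be a linear form on $\R^{n-2}$ with $\pi F_\sigma=1$ there. Put
\[
\zeta=\pi z-\pi F(m_0,\sigma_0)\,\tau,\qquad \tilde\sigma=\pi F-\pi F(m_0,\sigma_0),
\]
and let $w$ be a linear projection of $z$ onto $\ker\pi$. In the local coordinates $(\tau,\zeta,w,\tilde\sigma)$, the plane spanned by $X$ and $\partial_\sigma$ has the form \eqref{eq:model}. At the given point,
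\begin{equation}\label{eq:R}
\partial_{\tilde\sigma}^2\Phi=F_{\sigma\sigma}-(\pi F_{\sigma\sigma})F_\sigma\ \in\ \ker\pi\subset\R^{n-2}.
\end{equation}
The number $\pi F_{\sigma\sigma}$ is at our disposal, so the span of the vectors \eqref{eq:R} contains $F_\sigma$.

Such points $\sigma_0$ are dense on each $\sigma$-line. Otherwise $F$ would map some interval into a straight line, which is impossible in an ample chart when $n-2\ge2$. This is the only use of $n\ge4$. Also, the values of $F_\sigma$ on a dense subset of any interval span $\R^{n-2}$. Thus every $\sigma$-interval supplies a basis of vectors \eqref{eq:R}. A partition of unity now gives a finite sum
\[
v(m,\sigma)=\sum_ic_i(m,\sigma)R_i(m)
\]
with the following properties.
\begin{itemize}
\item The function $c_i$ has compact support in a box $\Omega_i\times J_i$ whose closure lies in $N$, and $J_i$ has length less than $\varepsilon$.
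\item The box contains a model region $\Omega_i\times\overline I_i$ of the form \eqref{eq:model}, and $R_i=\pm\partial^2_{\tilde\sigma}\Phi(\cdot,0)$. The coordinate $\tilde\sigma$ extends from this region to a fibre coordinate identifying the box with $\Omega_i\times\R$.
\item $c_i\ge0$. This is arranged by using both signs, since a compactly supported function is a difference of two nonnegative ones.
\end{itemize}

\emph{Time-sharing.} In the circle $\R/\mathbb Z$, with coordinate $s$, choose disjoint intervals $S_i$ of a small length $d$. Apply Claim \ref{cl:sweep} to $c_i/d$, and rescale its interval $(0,1)$ to $S_i$. We obtain drifts $\Gamma^i$, cutoffs $t_i(m,s)$, and a periodic family $\kappa_{m,s}$ of diffeomorphisms of the $\sigma$-lines. These move points by less than $\varepsilon$ and are the identity for $s$ outside the $S_i$.

Let $E_s$ be a convex combination of $E$ and $X$ which equals $X$ near each set $\supp t_i\times\overline I_i$, and equals $E$ outside compact subsets of the sets $\Omega_i\times J_i\times S_i$. It is admissible. Put
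\[
\widetilde Y_s=E_s+\sum_i\Gamma^i_{t_i(m,s)}\cdot\partial_z .
\]
Let $Y_s$ be the field whose $(\tau,z)$-components at $(m,\sigma)$ are those of $\widetilde Y_s$ at $(m,\kappa_{m,s}(\sigma))$, and whose $\sigma$-component is $Y\sigma$.

The mean $\overline Y=\int_0^1Y_s\,ds$ equals $Y$ outside a compact subset of $N$. The terms coming from $E_s$ contribute $E+O(d)$ to it, with a constant independent of the plugs. The drifts contribute $v\cdot\partial_z$ to any desired accuracy. So we can arrange that $|\overline Y-Y|<\varepsilon$.

\emph{Conclusion.} By Claim \ref{cl:avg}, for large $k$ the field $Y_{k\tau}$ is the result of a modification of $\overline Y$ with displacement and error less than $\varepsilon$. Push it forward by $(m,\sigma)\mapsto(m,\kappa_{m,k\tau}(\sigma))$. This costs a displacement $O(\varepsilon)$ and no error, and yields $\widetilde Y_{k\tau}+u\,\partial_\sigma$ for some function $u$.

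This field is admissible outside the pairwise disjoint sets $\supp t_i(m,k\tau)\times\overline I_i$. Near each of them it has the form required in Claim \ref{cl:insert}, because the change from $\sigma$ to $\tilde\sigma$ affects only $u$. That claim makes it admissible, with arbitrarily small error and displacement $O(\varepsilon)$. The composition of these modifications has displacement and error $O(\varepsilon)$. \eop

\subsection{The global problem}

From now on $n\ge4$ and $\D$ is bracket generating.

\begin{claim}\label{cl:opp}
Let $E$ be admissible and nowhere zero. Let $Y$ equal $E$ outside a compact set $K\subset N$, and suppose that $Y$ is nowhere a nonpositive multiple of $E$. Then $Y$ is realizable in $N$.
\end{claim}

\pf At each point, the covectors positive on both $Y$ and $E$ form a nonempty open set, which contains a basis. Using Claim \ref{cl:chart}, cover $K$ by finitely many open coordinate cubes $C_j$ with two properties. All coordinate functions of $C_j$ have positive derivatives along $Y$ and $E$ near $\overline C_j$. Also, $\overline C_j$ lies in an ample chart whose function $\tau$ has the same property.

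Consider the nowhere zero fields $Z$ that are nonnegative combinations of $Y$ and $E$. Let $\{\varrho=0\}$ contain a face of a cube, where $\varrho$ is one of its coordinates. Normalize $Z\varrho=1$ near the face, and put
\[
Z_k=Z+v_k,\qquad v_k=\beta(k\varrho)\,\chi\cdot\big(E/(E\varrho)-Z\big).
\]
Here $\beta$ and $\chi$ are cutoffs equal to $1$ near $0$ and near the face, respectively. Claim \ref{cl:avg} applies with $V_k=\chi_1\int_{-\infty}^\varrho v_k\,d\varrho$, where $\chi_1$ is a fixed cutoff in $N$ and in the chart, equal to $1$ on the supports of all the $v_k$.

The field $Z_k$ is again of the kind considered. It is a multiple of $E$ near the face, and wherever $Z$ was one. By (R), applied to one face after another, it suffices to realize those $Z$ that are multiples of $E$ near all the faces.

For such a field, let $K'\subset K$ be the closure of the set where it is not a multiple of $E$. This set misses the boundaries of the cubes. Hence the sets $(K'\cap C_j)\setminus\bigcup_{i<j}C_i$ are compact and disjoint. Give them disjoint open neighbourhoods $N_j\subset N\cap C_j$, and apply Claim \ref{cl:local} in each. \eop

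\noindent\textit{Proof of Theorem \ref{thm:main}:} Let $Y_t$ be a homotopy from an admissible field $Y_0$ to $Y_1=Y$. We may take it smooth.

First suppose that it is constant outside a compact subset of some $N$. Choose $0=t_0<\dots<t_J=1$ so that consecutive fields $Y_{t_j}$ make an angle less than $\pi/4$. Suppose we have found a diffeomorphism $\Psi_j$ of small displacement and a section $E_j$ of $\Psi_j^*\D$ close to $Y_{t_j}$, which equal the identity and $Y_0$ outside a compact subset of $N$. The distribution $\Psi_j^*\D$ is bracket generating, and Claim \ref{cl:opp} applies to it with the fields $E_j$ and $Y_{t_{j+1}}$. It gives a modification $(\Psi',E_{j+1})$ of $Y_{t_{j+1}}$, and we put $\Psi_{j+1}=\Psi_j\circ\Psi'$. After $J$ steps we conclude that $Y$ is realizable in $N$.

In general, take a proper function $\varrho:M\to[0,\infty)$. Let $\beta:M\to[0,1]$ be a function of $\varrho$ that equals $1$ near the even integers and $0$ near the odd integers. Apply the first case to the homotopy $Y_{t\beta}$, separately in each of the disjoint sets $\{|\varrho-2j|<1\}$. This gives a diffeomorphism $\Psi_1$ and a section $E$ of $\Psi_1^*\D$, as close to the identity and to $Y_\beta$ as we wish on each of these sets.

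The fields $E+Y_{\beta+t(1-\beta)}-Y_\beta$ are then nowhere zero. They join $E$ to a field close to $Y$. Apply the first case to this homotopy and to $\Psi_1^*\D$, in each of the disjoint sets $\{|\varrho-2j-1|<1\}$. This gives $\Psi_2$ and $Y'$, and we take $\Psi=\Psi_1\circ\Psi_2$. \eop

\section{Stabilization and symmetries in the WIP mechanism}

\subsection{The stabilization criterion}

A feedback can stabilize $A$ with basin $O$ only if some unconstrained vector field does so. We take such a field as given.

\begin{theorem}\label{thm:stab}
Let $\D$ be bracket generating on a manifold $Q$ of dimension at least four. Let $O\subset Q$ be open, and let $Y$ be any vector field on $O$ that stabilizes a compact set $A$ with basin $O$. Then some smooth admissible field on $O$ stabilizes $A$ with basin $O$ if and only if $Y$ is homotopic on $O\setminus A$ to an admissible field.
\end{theorem}

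\pf Necessity is Kvalheim's theorem (A5). For sufficiency, let $V$ be a Lyapunov function for $Y$ as in (A4). Apply Theorem \ref{thm:main} on $M=O\setminus A$, with $\varepsilon$ so small that $Y'V<0$ and $\frac12V\le V\circ\Psi\le2V$. Put $Z=\Psi_*Y'$ and $W=V\circ\Psi^{-1}$. Then
\begin{equation}\label{eq:ZW}
Z\text{ is admissible},\qquad ZW<0,\qquad \tfrac12V\le W\le2V\qquad\text{on }O\setminus A .
\end{equation}
Extended by zero on $A$, the function $W$ is continuous and proper on $O$.

Let $(\chi_j)$ be a locally finite partition of unity on $O\setminus A$ with compact supports, and put $\nu=\sum a_j\chi_j$. If the constants $a_j>0$ are small enough, then $\nu Z$ extends by zero to a smooth field on $Q$. The function $W$ decreases strictly along it on $O\setminus A$, which proves the theorem. \eop

\begin{corollary}\label{cor:euler}
Let $Q$ and $\D$ be as in Theorem \ref{thm:stab}. Let $A$ be a compact connected submanifold without boundary, of codimension at least two, with an open tubular neighbourhood $O$. Suppose that $\D$ and $TQ/\D$ have nowhere zero sections over $O$. Then some smooth admissible field stabilizes $A$ if and only if the Euler characteristic $\chi(A)$ is zero. In that case the basin can be taken to be $O$.
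\end{corollary}

\pf Necessity is the theorem of Kvalheim and Koditschek (A5). Suppose that $\chi(A)=0$. Identify $O$ with the normal bundle, and let $Y$ be the inward radial field. There is a nowhere zero field on $A$; lift it to a field $T$ on $O$. Linear interpolation is a homotopy from $Y$ to $T$ on $O\setminus A$.

Put $n=\dim Q$. The set $O$ has the homotopy type of a complex of dimension at most $n-2$, and $\mathbb S^{n-1}$ is $(n-2)$-connected. So any two nowhere zero fields on $O$ are homotopic. In particular $T$ is homotopic to an admissible field, and Theorem \ref{thm:stab} applies. \eop

The restriction on the dimension cannot be removed. The following argument uses the classical developing map of a Legendrian foliation. Related restrictions on flows in three-dimensional plane fields appear in \cite{EG}.

\begin{claim}\label{cl:three}
Theorems \ref{thm:main} and \ref{thm:stab} are false in dimension three.
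\end{claim}

\pf On $Q=\R^2\times\mathbb S^1$, with cylindrical coordinates $(\rho,\vartheta,z)$, take the contact structure $\D=\ker(\cos\rho\,dz+\rho\sin\rho\,d\vartheta)$. It has the overtwisted disc $\{z=0,\ \rho\le\pi\}$. Let $A$ be a circle $\{\text{point}\}\times\mathbb S^1$ with $\rho>\pi$, and let $O=Q$. The bundle $\D$ is trivial, so the homotopy condition holds by the proof of Corollary \ref{cor:euler}.

Suppose that an admissible field stabilizes $A$ with basin $Q$. By (A4), its orbits identify $Q\setminus A$ with $\Sigma\times\R$, where $\Sigma$ is a level surface of a Lyapunov function. This closed surface is homotopy equivalent to a torus, so it is covered by a plane with coordinates $(a,b)$.

On the universal cover of $Q\setminus A$, the lifted structure contains the direction of the factor $\R$. It is therefore the kernel of $\sin\omega\,da-\cos\omega\,db$ for a real function $\omega$. By the contact condition, $\omega$ has nonzero derivative along that factor. Thus $(a,b,\omega)$ embeds the cover in the standard contact $\R^3$. The overtwisted disc lifts to the cover, which contradicts (A6).

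So Theorem \ref{thm:stab} fails. Theorem \ref{thm:main} fails too, since it implies Theorem \ref{thm:stab}. \eop

\subsection{The symmetry that a feedback can keep}

\begin{corollary}\label{cor:sym}
Let a compact connected Lie group $K$ act freely on $Q$ and preserve a bracket-generating distribution $\D$. Let $A$ be an orbit along which $\D\cap TA=0$ and $\D+TA\ne TQ$. Let $H\subset K$ be a closed subgroup. Then some $H$-invariant admissible field near $A$ stabilizes $A$ if and only if $\operatorname{rank}H<\operatorname{rank}K$.
\end{corollary}

\pf Near $A/H$, the distribution descends to a bracket-generating distribution of the same rank on $Q/H$. Its sections correspond to the $H$-invariant admissible fields. Since $K$ acts freely, there are $K$-invariant fields near $A$ with values in $\D\setminus0$, and with values outside the sum of $\D$ and the tangent spaces to the orbits. They provide the sections required in Corollary \ref{cor:euler}.

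The codimension of $A$ is at least three, so $\dim Q/H\ge4$ when $H\ne K$. The necessary condition (A5) holds in every dimension. Hence the criterion is $\chi(K/H)=0$, which is the stated condition on ranks by (A6). \eop

\subsection{Parking the WIP}

The parked configurations form the circle $A=\{x=y=\theta=0\}\subset G_2$, an orbit of the wheel symmetry. Let $z=(\alpha,\dot\alpha,\dot\phi,\dot\theta)$ be the reduced state. We wish to stabilize $A\times\{0\}$ for the full dynamics \eqref{eq:kin}--\eqref{eq:wip}. There are two cases, one for each group of \cite{GBD}.

\medskip
\noindent\textbf{Case I:} The feedback depends on $z$ and on the $G_1$ variables $(x,y,\theta)$. The closed loop then descends to $G_1\times\R^4$, where the target is a point. Near this point, $(\dot x,\dot y)$ cannot equal $(0,\delta)$ with $\delta\ne0$. By (A5), no locally Lipschitz feedback stabilizes the target. This is the classical obstruction.

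\medskip
\noindent\textbf{Case II:} The feedback depends on $z$ and on the $G_2$ variables $(x,y,\theta,\phi)$. We use two properties of \eqref{eq:wip}. First, $\bar z(\xi)=(0,0,\xi_1,\xi_2)$ is an equilibrium with $u=0$, for every $\xi\in\R^2$.

Second, the linearization at $z=0$ is controllable. Indeed, in the linearization the quantity $\pi=(c+\epsilon\mu)\dot\alpha+(\mu+\epsilon h)\dot\phi$ satisfies $\dot\pi=\gamma_0\alpha$. The input $u_1$ enters $\ddot\alpha$ with the nonzero coefficient $-(\mu+\epsilon h)/(hc-\mu^2)$, and $f(0)\ddot\theta=u_2$. So there are matrices $\mathsf K$ for which $u=-\mathsf Kz$ makes the linearization exponentially stable.

\begin{theorem}\label{thm:wip}
For every such $\mathsf K$ there is a smooth map $\xi:G_2\to\R^2$, vanishing on $A$, such that the static feedback
\[
u=-\mathsf K\big(z-\bar z(\xi(g))\big)
\]
stabilizes $A\times\{0\}$. The basin contains every state $(g,0)$ with $|\theta|<\pi$.
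\end{theorem}

\pf The set $O=\{|\theta|<\pi\}$ is a tubular neighbourhood of $A$. Corollary \ref{cor:euler} applies to the rank two distribution \eqref{eq:kin}, and its proof gives $Z$ and $W$ as in \eqref{eq:ZW}. Define $\xi$ by $\nu Z=\xi_1X_1+\xi_2X_2$, with $\nu=\sum a_j\chi_j$ as in the proof of Theorem \ref{thm:stab}, and extend it by zero.

Put $e=z-\bar z(\xi)$ and use a left-invariant metric on $G_2$. By the two properties above,
\[
\dot e=\mathsf He+O\big(|e|(|e|+|\xi|)\big)-\tfrac{d}{dt}\bar z(\xi),
\]
where $\mathsf H$ is Hurwitz. Hence there are a Euclidean norm and constants $\gamma,C,r_0>0$, independent of $\nu$, such that for $|e|,|\xi|\le r_0$
\[
|\dot g-\nu Z|\le C|e|,\qquad D^+|e|\le-2\gamma|e|+C|d\xi|\big(\nu|Z|+|e|\big).
\]
Here $D^+$ is the upper right derivative along solutions.

The positive level sets of $W$ are compact. So we can choose a continuous function $\Theta$ on $[0,\infty)$, smooth with $\Theta'>0$ on $(0,\infty)$, such that
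\[
\Theta(0)=0,\qquad \Theta_\infty:=\sup\Theta\le r_0,\qquad C\,\Theta'(W)|dW|\le\gamma/2 .
\]
Then choose the $a_j$ so small that $\xi$ is smooth on $G_2$ and, on $O\setminus A$,
\[
|\xi|\le r_0,\qquad C|d\xi|\le\gamma,\qquad C|d\xi||Z|\le\tfrac12\Theta'(W)|ZW|,\qquad |\bar z(\xi)|<\Theta_\infty-\Theta(W).
\]
This is possible because each condition bounds $\xi$ or $d\xi$ by a positive continuous function, and the partition of unity is locally finite.

The function $\mathcal L=\Theta(W)+|e|$ is locally Lipschitz on $O\times\R^4$ and vanishes exactly on $A\times\{0\}$. Where $\mathcal L<\Theta_\infty$, it satisfies
\[
D^+\mathcal L\le-\tfrac12\nu\,\Theta'(W)|ZW|-\tfrac12\gamma|e|,
\]
the first term being zero over $A$. The right side is continuous, and negative off $A\times\{0\}$. The sets $\{\mathcal L\le l\}$, $l<\Theta_\infty$, are compact. So the target is stable and attracts $\{\mathcal L<\Theta_\infty\}$. By the last condition on $\xi$, this set contains every state $(g,0)$ with $g\in O$. \eop

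To summarize, an ordinary linear balancing loop parks the WIP when its velocity set-point is a suitable smooth function of the posture and the wheel angle. The obstruction of Case I comes from requiring the feedback to share the wheel symmetry of the mechanism.

\section{Future work}

The feedback laws constructed here vanish to infinite order on the target, and we have no estimate of their rate of convergence. It would be of interest to know whether a real-analytic feedback can park the WIP, and to find plugs simple enough for computation. In dimension three, Claim \ref{cl:three} shows that a criterion must involve contact invariants as well as homotopy. For systems with drift we have treated only the WIP, and a general converse to Kvalheim's theorem remains to be examined.

\section{Appendix}

We state the published results used above.

\begin{itemize}
\item[(A1)] \emph{Ample curves} \cite[Chapters 3 and 5]{ABR}. Let $\D$ be bracket generating and let $q\in M$. A dense set of vectors of $\D_q$ are of the form $L(q)$, where $L$ is a local admissible field for which the vectors $(\operatorname{ad}_L^jX)(q)$, with $j\ge0$ and $X$ admissible, span $T_qM$. The cited result says that, for a sub-Riemannian metric on $\D$, the geodesics from $q$ are ample at time zero for an open dense set of initial covectors. One takes for $L$ an admissible extension of the velocity.

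\item[(A2)] \emph{Contact isotopies} \cite[Sections 2.3 and 2.6]{Geiges}. Contact isotopies are generated by time-dependent functions, their contact Hamiltonians, and these may be multiplied by cutoffs. An isotopy of embedded Legendrian curves extends to a contact isotopy. The extension prescribes the $1$-jet of the Hamiltonian along the curve, and this jet is zero where the curve is stationary. So the extension can be supported in any neighbourhood of a compact set containing the moving part.

\item[(A3)] \emph{Weyl sums} \cite[Chapter 1, Section 3]{KN}. If $a$ is irrational, then $J^{-1}\sum_{j=1}^Je^{2\pi i(aj^2+bj)}\to0$ as $J\to\infty$, uniformly in $b\in\R$. The uniformity follows from van der Corput's inequality, since differencing removes $b$ from the moduli of the sums.

\item[(A4)] \emph{Lyapunov functions} \cite{Wilson69}. If $Y$ stabilizes a compact set $A$ with basin $O$, there is a smooth proper function $V:O\to[0,\infty)$ with $V^{-1}(0)=A$ and $YV<0$ on $O\setminus A$.

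\item[(A5)] \emph{Necessary conditions.} Two vector fields that stabilize $A$ with the same basin $O$ are homotopic on $O\setminus A$ \cite[Theorem 1 and Remark 2]{Kvalheim}. If a locally Lipschitz field stabilizes a compact submanifold with nonzero Euler characteristic, then in any given neighbourhood of that submanifold it coincides somewhere with each sufficiently small continuous vector field \cite{KK}. For a point and constant fields, this is Brockett's condition \cite{Brockett}.

\item[(A6)] \emph{Two topological facts.} The standard contact structure on $\R^3$, which may be written $\ker(\sin\omega\,da-\cos\omega\,db)$, has no overtwisted disc \cite{Bennequin,Geiges}. For a compact connected Lie group $K$ and a closed subgroup $H$, one has $\chi(K/H)=0$ if and only if $\operatorname{rank}H<\operatorname{rank}K$ \cite{HS}.
\end{itemize}

\end{document}
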